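# Benign Landscapes Without Lifting for Complete Sensor Networks: Isotropic and Gaussian Configurations in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the squared-range least-squares formulation of sensor network localization when all pairwise ranges of $n$ sensors spanning $\mathbb R^d$ are known exactly. This formulation can have spurious local minima, and existing guarantees exclude them by searching in a dimension larger than $d$. We give two geometric conditions under which every second-order critical point in $\mathbb R^d$ itself is a global minimum.

The first condition asks that at least 49 of the smallest principal variances of the network be nearly equal. It covers every isotropic network in dimension $d\ge49$, whatever the number of sensors. The second asks that no sensor be concentrated along the thinnest principal directions. It holds for $n>d$ independent Gaussian sensors with an arbitrary nonsingular covariance, with probability at least $1-ne^{19-d/30}$. Under either condition, the conclusion survives sufficiently small measurement noise. Finally, we show that a restriction on the dimension is unavoidable: for $2\le d\le7$, there are isotropic networks with spurious local minima.

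*Keywords:* sensor network localization, squared stress, optimization landscape, critical points, isotropy

## 1. Introduction

Localization from range measurements is non-convex, and the success of local search depends on the geometry of the devices. For a single source, Pun and So [7] described this dependence through the scatter matrix of the anchors. They asked whether a similar analysis is possible for a network, in which all positions are unknown.

We consider the network problem with complete measurements and no anchors. Let $y_1,\dots,y_n\in\mathbb R^d$ be the true positions, translated so that $\sum_i y_i=0$, and suppose that they span $\mathbb R^d$. Given the ranges $r_{ij}=\|y_i-y_j\|$, the least-squares formulation is

$$
\min_{x_1,\dots,x_n\in\mathbb R^d}\ F(X):=\sum_{i<j}\big(\|x_i-x_j\|^2-r_{ij}^2\big)^2. \tag{SNL}
$$

Its global minima are the configurations congruent to the true one. A point $X$ is *second-order critical* if $\nabla F(X)=0$ and $\nabla^2F(X)\succeq0$. We call (SNL) *benign* if every such point is a global minimum. Our goal is to find geometries for which (SNL) is benign.

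### 1.1. Related Works

The single-source problem can be solved globally as a generalized trust region subproblem [2]. Pun and So [7] characterized its global strong convexity through the smallest eigenvalue of the anchors' scatter matrix. They also showed that it almost surely has at most $2d+1$ critical points under absolutely continuous noise. In their examples, the favorable geometries are those that spread evenly in all directions.

The function $F$ is the *squared stress* of multidimensional scaling [9]. Whether it is always benign was a long-standing question; see [6] and the account in [4]. Song et al. [8] and Criscitiello, McRae, Rebjock and Boumal [4] found counterexamples.

The positive results *lift* the problem, allowing the $x_i$ to range over $\mathbb R^k$ with $k>d$. In [4], it is shown that $k\gtrsim d+\sqrt{dn}$ always suffices. For sufficiently many Gaussian sensors whose covariance has condition number $\kappa$, the same paper shows that $k\gtrsim\kappa(d+\log n)$ suffices with high probability. Criscitiello [3] reduced the general requirement to $k\ge2(d+1)$, and Yan and Zhao [11] reduced it to $k\ge d+1$.

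The last bound is optimal over all networks, and its proof spends the extra dimension in a rank–nullity argument. Apart from the case $n=d+1$, where the problem has a convex reformulation [4, 8], we know of no general sufficient condition for benignness when $k=d$.

### 1.2. Our Contributions

All results concern complete networks, and all but Corollary 1 concern exact ranges.

- *Geometric Perspective:* Problem (SNL) is benign if the smallest 49 or more principal variances are close enough to one another (Theorem 1). It is also benign if no sensor is concentrated along the 48 thinnest principal directions (Theorem 2), a condition that requires $d\ge383$. Neither condition bounds $n$ or the condition number of the network. Both tolerate sufficiently small noise (Corollary 1).

- *Probabilistic Perspective:* Gaussian networks with any nonsingular covariance need no lifting, with high probability, once $d\gtrsim\log n$. The same holds for isotropic sub-Gaussian networks when $d\ge50$ and $n\gtrsim d$ (Theorem 3).

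- *Worst-Case Perspective:* Exact isotropy does not prevent spurious local minima when $2\le d\le7$. In every dimension $d\ge2$, they occur for some network whose principal variances lie within a factor $6/5$ (Theorem 4).

The positive results do not cover the physical dimensions $d=2,3$. Theorem 4 shows that the isotropy criterion is false there.

### 1.3. Notation

The matrices $X,Y\in\mathbb R^{n\times d}$ have rows $x_i^T,y_i^T$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, $J=I-\mathbf 1\mathbf 1^T/n$, and $t_+=\max\{t,0\}$. The $i$-th entry of a vector $v$ is $v(i)$.

The eigenvalues of the scatter matrix $Y^TY$ are $0<\beta_1\le\dots\le\beta_d$. The network is *isotropic* if they are all equal. Let $g_1,\dots,g_d$ be any corresponding orthonormal eigenvectors of $YY^T$, and put

$$\zeta_{il}=\sqrt n\,g_l(i).$$

Thus $\zeta_{il}$ is the $l$-th principal coordinate of sensor $i$, measured in standard deviations.

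## 2. Optimization Landscape

Our first condition involves only the bottom of the spectrum of the scatter matrix.

**Theorem 1.** *Suppose that, for some integer $k$ with $49\le k\le d$,*

$$
\frac{\beta_1+\dots+\beta_k}{k}\le\Big(1+\frac{k-49}{29k}\Big)\beta_1. \tag{1}
$$

*Then (SNL) is benign. In particular, this holds if $d\ge49$ and the network is isotropic, or if $d\ge70$ and $\beta_{70}\le1.01\,\beta_1$.*

The second condition allows the principal variances to take arbitrary values.

**Theorem 2.** *Suppose that $d\ge48$ and*

$$
\sum_{l=1}^{48}\zeta_{il}^2\le\frac18\Big(1+\sum_{l=1}^d\zeta_{il}^2\Big)\qquad\text{for } i=1,\dots,n. \tag{2}
$$

*Then (SNL) is benign.*

The sum on the right of (2) is the squared Mahalanobis distance from sensor $i$ to the centroid. The condition says that the 48 thinnest directions account for at most about one eighth of it. Averaging over $i$ shows that (2) can hold only if $d\ge383$.

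Both theorems follow from the next statement, which is proved in Section 3. Note that benignness and conditions (1) and (2) are unaffected by rescaling the network.

**Fact 1.** *Suppose that (SNL) is not benign. After rescaling the network, there is a number $\mu\in(1,5.4)$ with the following properties, where $k_0$ is the number of indices $l$ satisfying $\mu(\mu-\beta_l)>1$:*

*(a) $\mu\sum_{l=1}^d(\mu-\beta_l)_+<49$.*

*(b) Some sensor $i$ satisfies $\sum_{l\le k_0}\zeta_{il}^2>\frac18\big(1+\sum_{l\le d}\zeta_{il}^2\big)$. In particular, $k_0\ge1$.*

*Proof of Theorem 1.* Suppose that (SNL) is not benign. Since $k_0\ge1$, we have $\beta_1<\mu-1/\mu$. By (a), the average of $\beta_1,\dots,\beta_k$ exceeds $\mu-49/(k\mu)$. Hence

$$
\frac{\beta_1+\dots+\beta_k}{k\beta_1}>\frac{\mu^2-49/k}{\mu^2-1}=1+\frac{1-49/k}{\mu^2-1}\ge1+\frac{k-49}{29k},
$$

which contradicts (1). The two special cases use $k=49$ and $k=70$. □

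*Proof of Theorem 2.* If (SNL) is not benign, then (a) gives $k_0\le48$, and (b) contradicts (2). □

The conclusion is stable under small errors in the ranges.

**Corollary 1.** *Suppose that the network satisfies the hypothesis of Theorem 1 or 2. There is an $\varepsilon>0$, depending on the network, with the following property. If $|r_{ij}-\|y_i-y_j\||<\varepsilon$ for all $i<j$, then $F$ has exactly one second-order critical point up to congruence, namely its global minimum.*

*Proof.* We work with centered configurations, on which $F$ is coercive. At a critical point, the identity $\langle\nabla F(X),X\rangle=0$ and the Cauchy–Schwarz inequality give $\sum_{i<j}\|x_i-x_j\|^4\le\sum_{i<j}r_{ij}^4$. Thus the critical points stay bounded as $\varepsilon\to0$. By continuity and benignness, the second-order critical points can accumulate only at configurations congruent to $Y$. After an optimal orthogonal alignment, they lie arbitrarily close to $Y$ in the subspace

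$$\mathcal L=\{X: X^T\mathbf 1=0,\ Y^TX\text{ is symmetric}\}.$$

The noiseless Hessian at $Y$ is positive definite on $\mathcal L$. Indeed, a centered null direction $H$ satisfies $(y_i-y_j)^T(h_i-h_j)=0$ for all $i,j$. Double centering gives $YH^T+HY^T=0$, so $H=Y\Omega$ with $\Omega$ skew-symmetric. If $Y^TY\Omega$ is symmetric, then $\Omega=0$.

For small $\varepsilon$, the function $F$ is therefore strongly convex on a fixed ball around $Y$ in $\mathcal L$. This ball contains at most one critical point. Since a global minimum is second-order critical, the result follows. □

## 3. Critical Points

In this section, we prove Fact 1. Fix a second-order critical point $X$ with $F(X)>0$, translated so that $X^T\mathbf 1=0$. Define the symmetric *stress matrix* $S$ by

$$
S_{ij}=\tfrac12\big(\|x_i-x_j\|^2-\|y_i-y_j\|^2\big)\quad(i\ne j),\qquad S\mathbf 1=0.
$$

Then $S\neq0$. Set

$$
\sigma_i=S_{ii},\qquad \Delta=\operatorname{Diag}(\sigma),\qquad D=J\Delta J,\qquad K=XX^T,\qquad G=YY^T.
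$$

Expanding the squared distances gives $J(S-\Delta)J=G-K$. Since $JSJ=S$, this reads

$$
K+S=G+D. \tag{3}
$$

Expanding $F(X+tH)$ to second order in $t$ turns the two criticality conditions into

$$
SX=0,\qquad \operatorname{tr}(H^TSH)\le\sum_{i<j}\big((x_i-x_j)^T(h_i-h_j)\big)^2\quad\text{for all }H\in\mathbb R^{n\times d}. \tag{4}
$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $X^TX$, and let $\mu$ be the largest eigenvalue of $S$.

The argument compares $\mu$ with the $\beta_l$. First-order criticality forces $\mu$ to exceed $\beta_1$ by at least $\lambda_1^2/\mu$. Second-order criticality limits the total amount by which $\mu$ exceeds the $\beta_l$. The central step is to bound $\mu/\lambda_1$ by an absolute constant, so that these two estimates can be compared uniformly in $n$ and $d$.

Identity (3) and the first two assertions of the next proposition are known [3, 4, 11]. We include the short argument from [11].

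**Proposition 1.** *We have $S\succeq0$, $\lambda_1>0$, and*

$$
\sum_{l=1}^d(\mu-\beta_l)_+\le\sum_{l=1}^d(\mu-\lambda_l)_+. \tag{5}
$$

*Proof.* Suppose that the least eigenvalue $s$ of $S$ is negative. Every eigenvector for $s$ is orthogonal to $\mathbf 1$ and to the columns of $X$. No $e_i$ is such an eigenvector, so $\sigma_i>s$ for all $i$. For a unit eigenvector $v$, identity (3) gives

$$s=v^TGv+\sum_i\sigma_iv(i)^2>s,$$

a contradiction. Thus $S\succeq0$. In particular, $\mu>0$, all $\sigma_i$ are nonnegative, and some $\sigma_i$ is positive.

Taking $H=e_iv^T$ in (4) gives

$$\sigma_i\|v\|^2\le\|Xv\|^2+n(x_i^Tv)^2.$$

This is the Hessian condition for the single-source problem of sensor $i$; compare [7, Proposition 1]. Applied with $\sigma_i>0$, it shows that $Xv=0$ implies $v=0$. Hence $\lambda_1>0$.

Finally, $D\succeq0$, so $G\preceq K+S$. Since $KS=0$ and $S\preceq\mu I$, the eigenvalues of $K+S$ above $\mu$ are exactly those of $K$. Monotonicity of eigenvalues gives

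$$\sum_l(\beta_l-\mu)_+\le\sum_l(\lambda_l-\mu)_+.$$

Taking traces in (3) gives $\operatorname{tr}G-\operatorname{tr}K=\frac1n\sum_i\sigma_i\ge0$, so $\sum_l(\mu-\beta_l)\le\sum_l(\mu-\lambda_l)$. Adding the last two inequalities proves (5). □

Write the singular value decomposition of $X$ as $X=\sum_l\sqrt{\lambda_l}\,u_lv_l^T$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{\mathbf 1,u_1,\dots,u_d\}$, and let $\Pi^\perp=I-\Pi$. Choose a unit vector $\phi$ with $S\phi=\mu\phi$; then $\Pi\phi=0$. Define

$$
p_i=\Pi_{ii}=\frac1n+\sum_lu_l(i)^2,\qquad \omega_{il}=\frac{u_l(i)^2}{p_i},\qquad \pi_l=\sum_i\phi(i)^2\omega_{il}.
$$

These numbers are nonnegative and satisfy $\sum_l\omega_{il}<1$ and $\sum_l\pi_l<1$.

We now test the Hessian on rank-one directions with a correction in each row. Corrected directions of this kind are familiar from the analysis of low-rank semidefinite programs [1]. Here the correction is made with $\Pi$, which is unchanged by invertible affine maps of $X$. This is why no condition number appears.

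**Proposition 2.** *For all $i$ and $l$,*

$$
\sigma_i(1-\omega_{il})\le\lambda_l\qquad\text{and}\qquad\mu(1-\pi_l)^2\le\lambda_l. \tag{6}
$$

*Proof.* Let $V\in\mathbb R^{n\times n}$ have zero diagonal and satisfy $V\Pi=V$. Its $i$-th row is an affine function of the positions $x_j$ that vanishes at $x_i$. Hence $V_{ij}=h_i^T(x_j-x_i)$ for some $H$. It follows that

$$Vu_l=\sqrt{\lambda_l}\,Hv_l,\qquad (x_i-x_j)^T(h_i-h_j)=-(V_{ij}+V_{ji}).$$

Since $S\succeq0$, condition (4) implies

$$
(Vu_l)^TS(Vu_l)\le\lambda_l\big(\|V\|_F^2+\operatorname{tr}V^2\big). \tag{7}
$$

For $f\in\mathbb R^n$, take

$$V=fu_l^T-T\Pi,\qquad T=\operatorname{Diag}\big(f(i)u_l(i)/p_i\big).$$

This matrix has zero diagonal and satisfies $V\Pi=V$. Direct computation gives

$$
(Vu_l)(i)=f(i)(1-\omega_{il}),\qquad\|V\|_F^2=\sum_if(i)^2(1-\omega_{il}).
$$

If $f=e_i$, then $V$ has a single nonzero row, so $\operatorname{tr}V^2=0$. Inequality (7) becomes $\sigma_i(1-\omega_{il})^2\le\lambda_l(1-\omega_{il})$, which proves the first claim.

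If $f=\phi$, then $\|V\|_F^2=1-\pi_l$ and $\Pi V=-\Pi T\Pi$. Therefore

$$
\operatorname{tr}V^2=\operatorname{tr}\big((\Pi V)^2\big)=\|\Pi T\Pi\|_F^2\le\|T\Pi\|_F^2=\pi_l.
$$

The right side of (7) is thus at most $\lambda_l$. Since $S\succeq\mu\phi\phi^T$, the left side is at least $\mu(\phi^TVu_l)^2=\mu(1-\pi_l)^2$. □

The next proposition says that a second-order critical configuration cannot be much flatter than its stress.

**Proposition 3.** *We have $\mu<5.4\,\lambda_1$.*

The proof uses the following pointwise inequality, which we establish afterwards.

**Lemma 1.** *For every $i$,*

$$
\frac{(\mu-\sigma_i)^2\phi(i)^2}{\mu}+\frac{\sigma_i^2u_1(i)^2}{\lambda_1}\le2\sigma_ip_i. \tag{8}
$$

*Proof of Proposition 3.* Rescale $X$ and $Y$ so that $\lambda_1=1$, and suppose that $\mu\ge5.4$. Write $\omega_i=\omega_{i1}$ and $t_i=(\sigma_i-1)_+$. By (6) and (8),

$$t_i\le\sigma_i\omega_i\le2.$$

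Multiplying (8) by $\mu\omega_i$ and rearranging gives

$$
(\mu-\sigma_i)^2\phi(i)^2\omega_i\le\mu\,\sigma_iu_1(i)^2\,(2-t_i).
$$

Since $\mu-1\ge4$ and $t_i\le2$, we have $\mu-\sigma_i\ge\mu-1-t_i>0$, and

$$
(\mu-\sigma_i)^2\ge(\mu-1)^2\Big(1-\frac{2t_i}{\mu-1}\Big)\ge\frac{(\mu-1)^2}{2}\,(2-t_i).
$$

Combining these bounds and summing over $i$ yields

$$
\pi_1\le\frac{2\mu}{(\mu-1)^2}\sum_i\sigma_iu_1(i)^2.
$$

By (3), the last sum is $u_1^TDu_1\le u_1^T(K+S)u_1=1$. The function $2\mu/(\mu-1)^2$ decreases for $\mu>1$, so $\pi_1\le10.8/4.4^2<0.56$. On the other hand, (6) gives $\pi_1\ge1-5.4^{-1/2}>0.56$, a contradiction. □

*Proof of Lemma 1.* For every $\psi\perp\mathbf 1$, identity (3) gives

$$
\Pi^\perp(G+\Delta)\psi=S\psi. \tag{9}
$$

In particular, $S=\Pi^\perp(G+\Delta)\Pi^\perp$. The $i$-th diagonal entry of this identity is

$$
\sigma_i=(\Pi^\perp G\Pi^\perp)_{ii}+\sigma_i-2\sigma_ip_i+(\Pi\Delta\Pi)_{ii}.
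$$

Hence the vector $\xi_i=(Y^T\Pi^\perp e_i,\,-\Delta^{1/2}\Pi e_i)\in\mathbb R^{d+n}$ has squared norm $2\sigma_ip_i$.

For $\psi\perp\mathbf 1$, put $R\psi=(Y^T\psi,\,\Delta^{1/2}\psi)$. By (3), $\langle R\psi,R\psi'\rangle=\psi^T(K+S)\psi'$. Thus $R\phi/\sqrt\mu$ and $Ru_1/\sqrt{\lambda_1}$ are orthonormal. By (9),

$$
\langle\xi_i,R\psi\rangle=(\Pi^\perp G\psi-\Pi\Delta\psi)(i)=(S\psi)(i)-\sigma_i\psi(i).
$$

This equals $(\mu-\sigma_i)\phi(i)$ for $\psi=\phi$, and $-\sigma_iu_1(i)$ for $\psi=u_1$. Bessel's inequality now gives (8). □

It remains to relate the stress to the true network. Let $\{\psi_\alpha\}$ be an orthonormal basis of the range of $\Pi^\perp$ with $S\psi_\alpha=s_\alpha\psi_\alpha$, so that $0\le s_\alpha\le\mu$. Define

$$
w_{\alpha l}=(\psi_\alpha^Tg_l)^2,\qquad q_i=\frac1n+\sum_lg_l(i)^2.
$$

**Proposition 4.** *We have*

$$
\sum_i\sigma_i^2q_i\le\sum_{\alpha,l}w_{\alpha l}\big(s_\alpha(s_\alpha-\beta_l)-\lambda_1^2\big). \tag{10}
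$$

*Proof.* Let $P=\sum_lg_lg_l^T$. Substituting $D=K+S-G$ and using $KS=0$ and $PG=G$, we obtain

$$
\|DP\|_F^2+\langle D,G-K\rangle=\operatorname{tr}(PS^2)-\operatorname{tr}(GS)-\operatorname{tr}\big((I-P)K^2\big). \tag{11}
$$

The first two terms on the right combine to $\sum_{\alpha,l}w_{\alpha l}s_\alpha(s_\alpha-\beta_l)$. The $u_l$ and the $\psi_\alpha$ together form an orthonormal basis of $\mathbf 1^\perp$, so

$$
\operatorname{tr}\big((I-P)K^2\big)\ge\lambda_1^2\Big(d-\sum_l\|Pu_l\|^2\Big)=\lambda_1^2\sum_{\alpha,l}w_{\alpha l}.
$$

Thus the right side of (11) is at most the right side of (10).

For the left side, let $\bar\sigma=\frac1n\sum_i\sigma_i$. By (3), $(G-K)_{ii}=(S-D)_{ii}=(2\sigma_i-\bar\sigma)/n$. Since $J(G-K)J=G-K$, it follows that

$$\langle D,G-K\rangle=\frac2n\|\sigma\|^2-\bar\sigma^2.$$

Moreover, $\sum_l(\sigma^Tg_l)^2\le\|\sigma\|^2-n\bar\sigma^2$, so

$$
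\|DP\|_F^2=\sum_l\Big(\|\Delta g_l\|^2-\frac{(\sigma^Tg_l)^2}{n}\Big)\ge\sum_{i,l}\sigma_i^2g_l(i)^2-\frac{\|\sigma\|^2}{n}+\bar\sigma^2.
$$

Adding these two relations shows that the left side of (11) is at least $\sum_i\sigma_i^2q_i$. □

*Proof of Fact 1.* Rescale $X$ and $Y$ so that $\lambda_1=1$. Proposition 3 gives $\mu<5.4$.

For $l>k_0$, we have $s(s-\beta_l)\le1$ for every $s\in[0,\mu]$, so the corresponding terms of (10) are nonpositive. For $l\le k_0$, the inequality $z-1\le z^2/4$ gives

$$s_\alpha(s_\alpha-\beta_l)-1\le\frac{\mu^2}{4}(s_\alpha-\beta_l)^2.$$

By (3), $\psi_\alpha^TDg_l=(s_\alpha-\beta_l)\psi_\alpha^Tg_l$. Hence

$$\sum_\alpha w_{\alpha l}(s_\alpha-\beta_l)^2\le\|Dg_l\|^2\le\sum_i\sigma_i^2g_l(i)^2.$$

Inequality (10) therefore implies

$$
0<\sum_i\sigma_i^2q_i\le\frac{\mu^2}{4}\sum_i\sigma_i^2\sum_{l\le k_0}g_l(i)^2.
$$

Since $\mu^2/4<8$, some $i$ satisfies $\sum_{l\le k_0}g_l(i)^2>q_i/8$. Multiplying by $n$ gives (b). In particular, $k_0\ge1$, which forces $\mu>1$.

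Next, (6) gives $(\mu-\lambda_l)_+\le2\mu\pi_l$ and $\sum_{l\ge2}\pi_l\le1-\pi_1\le\mu^{-1/2}$. Using (5), we conclude that

$$
\mu\sum_l(\mu-\beta_l)_+\le\mu\big(\mu-1+2\sqrt\mu\big)<5.4\,\big(4.4+2\sqrt{5.4}\big)<49.
$$

This proves (a). □

## 4. Random Networks

We now verify the two conditions for randomly placed sensors. As before, $Y$ denotes the configuration after centering.

**Theorem 3.** *Let $n>d$ sensors be drawn independently from a distribution on $\mathbb R^d$.*

*(a) If the distribution is Gaussian with any nonsingular covariance, then (SNL) is benign with probability at least $1-ne^{19-d/30}$.*

*(b) Suppose that $d\ge50$ and that the distribution has mean zero, identity covariance, and sub-Gaussian norm at most $L$. There are $c,C>0$, depending only on $L$, such that (SNL) is benign with probability at least $1-2e^{-cn}$ whenever $n\ge Cd$.*

*Proof.* (a) We may assume $d>48$, since otherwise the bound is vacuous. The matrix $Y$ has rank $d$ almost surely. Let $O$ be independent of $Y$ and uniformly distributed among the orthogonal $n\times n$ matrices that fix $\mathbf 1$. Then $OY$ has the same law as $Y$.

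The vectors $Og_1,\dots,Og_d$ are ordered eigenvectors for the configuration $OY$, and they form a uniformly distributed orthonormal frame in $\mathbf 1^\perp$. The law of this frame is invariant under right multiplication by orthogonal $d\times d$ matrices. Hence each of its rows is rotationally invariant in $\mathbb R^d$.

A given sensor therefore violates (2) with probability at most $\Pr(7A>B)$, where $A\sim\chi^2_{48}$ and $B\sim\chi^2_{d-48}$ are independent. By Markov's inequality,

$$
\Pr(7A>B)\le\mathbb E\,e^{(7A-B)/28}=2^{24}\Big(\frac{15}{14}\Big)^{-(d-48)/2}\le e^{19-d/30}.
$$

A union bound and Theorem 2 prove (a).

(b) We use [10, Theorem 4.6.1]. It states that if an $n\times m$ matrix has independent, mean-zero, isotropic rows of sub-Gaussian norm at most $L'$, then with probability at least $1-2e^{-t^2}$ all its singular values lie within $C_0L'^2(\sqrt m+t)$ of $\sqrt n$. Here $C_0$ is an absolute constant.

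Append a coordinate equal to $1$ to each sample, and multiply each resulting row by an independent random sign. Apply the quoted theorem with $m=d+1$ and $t$ a small multiple of $\sqrt n$. With the stated probability, the second-moment matrix of the augmented samples has its spectrum in $[1-\delta,1+\delta]$, where $\delta=1/3000$. The same is true of its Schur complement $Y^TY/n$. Thus $\beta_d/\beta_1<1+1/1450$, and (1) holds with $k=50$. □

Part (b) includes the uniform distributions on a cube and on a ball, after scaling. It places no upper bound on $n$.

## 5. Spurious Local Minima

In this section, we show that Theorem 1 needs both a lower bound on the dimension and a tight bound on the ratio of variances. The construction starts from a stress matrix of rank one, a setting also studied in [3, 4].

**Theorem 4.** *Let $d\ge2$ and $\kappa\ge1$ satisfy $\kappa>(6d-12)/(5d-4)$. There is a network in $\mathbb R^d$ with $\beta_2=\dots=\beta_d=\kappa\beta_1$ for which (SNL) has a non-global local minimum. One can take $\kappa=1$ when $2\le d\le7$, and $\kappa=6/5$ for every $d\ge2$.*

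*Proof.* We first construct $d+1$ points that give a spurious minimum when their distances to the origin are held fixed. We then enforce this constraint by placing many sensors at the origin.

*Step 1: The configuration.* Index the points by $0,\dots,d$. For $\theta\ge1$, set

$$
b=\frac1{d+(d-1)\theta},\qquad a=(d-1)\theta b,\qquad\lambda=\frac{\theta}{1+2\theta},\qquad\beta=\lambda+(d-1)b,\qquad\lambda'=\kappa\beta+b.
$$

At $\theta=1$, we have $(1-3b)/\beta=(6d-12)/(5d-4)<\kappa$. We can therefore fix $\theta>1$ such that $\lambda'>1-2b$.

Since $a+db=1$, the vectors

$$\phi=(\sqrt a,\sqrt b,\dots,\sqrt b),\qquad u=(-\sqrt{db},\sqrt{a/d},\dots,\sqrt{a/d})$$

are orthonormal. The matrix $Q=I-\phi\phi^T-uu^T$ projects onto the vectors whose entry $0$ and whose sum both vanish. Define

$$
K=\lambda uu^T+\lambda'Q,\qquad G=K+\phi\phi^T-\operatorname{Diag}\big(\phi(i)^2\big).
$$

On the range of $Q$, the matrix $G$ acts as $\kappa\beta I$. On the complement, in the basis $(1,0,\dots,0)$, $(0,1,\dots,1)/\sqrt d$, it equals

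$$
\begin{pmatrix}\lambda db&(1-\lambda)\sqrt{adb}\\(1-\lambda)\sqrt{adb}&\lambda a+(d-1)b\end{pmatrix}.
$$

This block has trace $\beta$ and determinant $d(d-1)b^2\big(\lambda(1+2\theta)-\theta\big)=0$. Hence $K=X_0X_0^T$ and $G=Y_0Y_0^T$ for some $X_0,Y_0\in\mathbb R^{(d+1)\times d}$ of rank $d$. The eigenvalues of $Y_0^TY_0$ are $\beta,\kappa\beta,\dots,\kappa\beta$, and corresponding rows of $X_0$ and $Y_0$ have equal norms.

*Step 2: Local minimality with fixed norms.* Let $F_0$ be the objective for the true positions $Y_0$. Let $\mathcal M$ be the product of spheres consisting of the configurations with the same row norms as $Y_0$. On $\mathcal M$, we have $F_0(X)=2\|XX^T-G\|_F^2$. Thus $F_0(X_0)>0$, and for $X=X_0+H\in\mathcal M$,

$$
F_0(X)-F_0(X_0)=2\|XX^T-K\|_F^2-4\|H^T\phi\|^2.
$$

Put $M=X_0H^T+HX_0^T$. A direction $H$ is tangent to $\mathcal M$ exactly when $M$ has zero diagonal. It is tangent to the orbit $\mathcal O=\{X_0O:O^TO=I\}$ exactly when $M=0$. To show that $\mathcal O$ is a strict local minimizing orbit on $\mathcal M$, it suffices to prove

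$$
\|H^T\phi\|^2<\tfrac12\|M\|_F^2\quad\text{whenever }M\ne0\text{ has zero diagonal}. \tag{12}
$$

Since $M\phi=X_0H^T\phi$, we have $\phi^TM\phi=0$ and

$$\|H^T\phi\|^2=\frac{(u^TM\phi)^2}{\lambda}+\frac{\|QM\phi\|^2}{\lambda'}.$$

Decompose $M=M_0+M_1$ orthogonally, where $M_0$ is the average of $M$ over all permutations of the indices $1,\dots,d$. Then $\phi^TM_0\phi=0$, $u^TM\phi=u^TM_0\phi$, and $QM\phi=QM_1\phi$.

The off-diagonal entries of $M_0$ take one value $z$ in row and column $0$, and one value $w$ elsewhere. The equation $\phi^TM_0\phi=0$ gives $w^2=4\theta z^2/(d-1)$, so $\frac12\|M_0\|_F^2=dz^2(1+2\theta)$. The vector $M_0\phi$ is a multiple of $u$, and its entry $0$ is $d\sqrt b\,z$. Hence $(u^TM_0\phi)^2=dz^2$.

For a unit vector $v$ in the range of $Q$, the off-diagonal part of $(v\phi^T+\phi v^T)/2$ has squared norm $\frac12-b$. Therefore $\|QM_1\phi\|^2\le(\frac12-b)\|M_1\|_F^2$. Altogether,

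$$
\|H^T\phi\|^2\le\frac1\theta\cdot\frac{\|M_0\|_F^2}{2}+\frac{1-2b}{\lambda'}\cdot\frac{\|M_1\|_F^2}{2}.
$$

Both coefficients are less than one, which proves (12). Choose a compact neighborhood $\mathcal U$ of $\mathcal O$ in $\mathbb R^{(d+1)\times d}$ such that $F_0$ attains its minimum over $\mathcal U\cap\mathcal M$ exactly on $\mathcal O$.

*Step 3: Removing the constraint.* Add $N$ sensors at the origin to the rows of $Y_0$. The scatter matrix about the new centroid tends to $Y_0^TY_0$ as $N\to\infty$. Apply a linear map, tending to the identity, that makes it exactly $Y_0^TY_0$. The resulting network has the required spectrum. Denote its first $d+1$ points by $y_i^N$ and their objective by $F_0^N$.

Write a candidate configuration as $(X,z_1,\dots,z_N)$. Minimize $F$ subject to $\sum_tz_t=0$ and $X\in\mathcal U$. With $\nu=\frac1N\sum_t\|z_t\|^2$, Jensen's inequality gives

$$
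F\ge F_0^N(X)+N\sum_{i=0}^d\big(\|x_i\|^2+\nu-\|y_i^N\|^2\big)^2+2N^2\nu^2. \tag{13}
$$

In particular, a minimizer exists. Taking all $z_t=0$ and rescaling the rows of $X_0$ to have norms $\|y_i^N\|$ shows that the minimum is at most $F_0(X_0)+o(1)$.

By (13), every limit point of the minimizing $X$ lies in $\mathcal U\cap\mathcal M$ and has $F_0$-value at most $F_0(X_0)$. It therefore lies in $\mathcal O$. For large $N$, the minimizing $X$ is thus interior to $\mathcal U$, and the minimum is positive. Since $F$ is translation invariant, the minimizer is a non-global local minimum of (SNL). □

## 6. Conclusion

We proved that squared-range localization of a complete network has a benign landscape in its true dimension under either of two geometric conditions. These cover every isotropic network when $d\ge49$. With high probability, they also cover Gaussian networks of arbitrary nonsingular covariance when $d\gtrsim\log n$. The counterexamples show that evenly spread geometry is not enough for a network when $2\le d\le7$.

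We have not settled whether isotropy suffices for $8\le d\le48$. As $d\to\infty$, the largest ratio $\beta_d/\beta_1$ that guarantees benignness lies between $30/29-o(1)$ and $6/5$, and its value is unknown. Random isotropic networks in dimensions two and three also remain open. Local search is reported to succeed on almost all random complete instances [5], but Theorem 4 shows that a proof in these dimensions must use more than second moments.
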